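\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\naf}{{\sim}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{{\uparrow}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\ord}{\mathit{order}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\cl}{\mathit{cl}}

\title{Horn Theories for Negation-as-Failure:\\
An Extension and a Converse of the\\ Minimum Model Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rondogiannis and Wadge proved that every normal logic program has a minimum
infinite-valued model. We extend their theorem to a class of \emph{Horn rules},
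which allow disjunction and negation in the head, and we prove a converse.
Call a theory over countably many atoms \emph{robust} if each of its satisfiable
extensions by a normal program, with countable bodies allowed, has a minimum
model. We characterize robustness by two closure conditions on the set of models.
A theory consisting of finite rules is robust if and only if it is equivalent to
a set of Horn rules, possibly infinitely long. For a finite theory, both the Horn
theory and the added programs can be taken finite. A ground disjunctive program is
robust if and only if it is equivalent to a normal one. We obtain a first-order
counterpart for rules with negation-free heads and with negation applied only to
atoms. Finally, every satisfiable set of finite ground rules, robust or not, has
a minimal model.
\end{abstract}

\section{Introduction}

Two facts explain the place of Horn clauses in logic programming. The first is
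that a satisfiable set of Horn clauses has a least Herbrand model~\cite{vEK76}.
The second is the converse: a clausal theory that keeps this property whenever
facts are added is equivalent to a Horn theory (see~\cite{McK43,Mak87}). The
syntax of the language is thus dictated by its semantics.

Rondogiannis and Wadge~\cite{RW05} recovered the first fact for
negation-as-failure. In their infinite-valued logic every normal program has a
minimum model under a fixed ordering $\sqsubseteq_\infty$, and this model refines
the well-founded one~\cite{vGRS91}. Their theorem has since been extended to richer
rule bodies and to abstract operators. These extensions give sufficient
conditions. They do not say which \emph{theories} of the logic can serve as parts
of programs without destroying the minimum model.

We answer this question for theories over countably many atoms, with arbitrary
formulas on both sides of a rule. A theory is \emph{robust} if, after any normal
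program is added, it has either a minimum model or no model. The added program may
use new atoms and countably long bodies. Our results are the following.

\begin{itemize}
\item We introduce two forms of \emph{Horn rules} and prove that every satisfiable
set of them has a minimum model (Theorem~\ref{thm:min}). Normal programs and the
formula-based programs of~\cite{Lud11} are special cases. Some Horn rules are not
equivalent to any set of rules with atomic heads.

\item We give a necessary and sufficient condition for robustness that applies to
any set of interpretations, however it is defined (Theorem~\ref{thm:main}). It
includes a converse, for infinite-valued interpretations, of the fixed point
theorem of \'Esik and Rondogiannis~\cite{ER15}.

\item We show that no further forms of rules are needed. A set of finite rules is
robust exactly when it is equivalent to a set of possibly infinite Horn rules
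(Theorem~\ref{thm:nf}). For finite theories, finitely many finite Horn rules and
finite added programs suffice (Theorem~\ref{thm:finite}).

\item We prove that a ground disjunctive program is robust exactly when it is
equivalent to a normal program (Theorem~\ref{thm:disj}). A finite first-order theory
with negation-free heads, and with negation applied only to atoms, is robust over
all countable domains exactly when it is equivalent over them to a finite
formula-based program with equality (Theorem~\ref{thm:fo}).

\item We show that every model of a set of finite ground rules lies above a
minimal model, whether or not the set is robust (Theorem~\ref{thm:minimal}).
\end{itemize}

Section~\ref{sec:problem} describes the problem and earlier work, and
Section~\ref{sec:approach} explains the solution informally.
Section~\ref{sec:theories} contains the definitions. Section~\ref{sec:min}
constructs the minimum model, Section~\ref{sec:converse} proves the converse, and
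Section~\ref{sec:nf} derives the normal form. Disjunctive and first-order programs
are treated in Section~\ref{sec:flat} and minimal models in
Section~\ref{sec:minimal}. Section~\ref{sec:discussion} discusses the limits of
the results.

\section{The Problem of Arbitrary Rules}\label{sec:problem}

\subsection{The Problem}

The truth values of~\cite{RW05} form the chain
\[
F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0,
\]
where $\alpha$ ranges over the countable ordinals. Negation-as-failure is given by
$\naf F_\alpha=T_{\alpha+1}$, $\naf T_\alpha=F_{\alpha+1}$ and $\naf 0=0$. A rule
is satisfied when its head is at least as true as its body, and this makes sense
for any head.

A theory may have a minimum model by accident. The rule $p\vee q\leftarrow r$ has
one, in which every atom is $F_0$, but loses it when the fact $r$ is added. The
same can happen without disjunction. The rule $\naf p\leftarrow q$ has a minimum
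model, but consider its extension by
\[
p\leftarrow\true,\qquad q\leftarrow\naf a\wedge\naf b.
\]
Now $q$ is at most $F_1$, so one of $a,b$ must be $T_0$. Each of the two is $F_0$ in
some model, and hence no model is minimum. In contrast, we will see that
\[
p\vee\naf p\leftarrow q
\]
can be added to any program without harm, although it has both disjunction and
negation in its head. The problem is to draw the line between these cases.

\subsection{The Existing Results}

L\"udecke~\cite{Lud11} extended the minimum model theorem to \emph{formula-based}
programs. Their heads are atoms, and their bodies are built with
$\wedge,\vee,\naf,\forall,\exists$. \'Esik and Rondogiannis~\cite{ER15} proved
that an operator which is $\alpha$-monotonic for every $\alpha$ has a least
pre-fixed point, and they gave an abstract model intersection theorem~\cite{ER14}.
This theory has been applied to higher-order programs~\cite{CER14} and developed
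further in~\cite{Esi15,CCR20}. Cabalar, Pearce, Rondogiannis and
Wadge~\cite{CPRW07} showed that disjunctive programs have minimal infinite-valued
models. As far as we know, no characterization of robust theories has been given.

Converses are known in other logics. Testing a theory by extending it is the idea
behind Makowsky's characterization of Horn theories through initial
models~\cite{Mak87}. Van Benthem~\cite{vB05} characterized syntactically the
first-order sentences preserved under intersection of predicates. Eiter, Fink,
Tompits and Woltran~\cite{EFTW04} determined when a disjunctive program is strongly
equivalent to a normal one under the stable model semantics. The theorems of
Section~\ref{sec:flat} are infinite-valued counterparts of these last two results.

We also borrow several ideas. The construction in Lemma~\ref{lem:least} is the
model intersection construction of~\cite{RW05}. The splitting of
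negation-as-failure into a reflection and a weakening comes from the same paper.
Viewing an interpretation as a sequence of approximations is close to \'Esik's
inverse limit representation~\cite{Esi15}. Relations on a finite chain that are
closed under minima are known to be definable by Horn-like clauses~\cite{JC95}.
Heads of the form $p\vee\naf p$ are familiar from answer set
programming~\cite{IS98}, where their effect is different.

\section{The Level-by-Level Approach}\label{sec:approach}

An interpretation can be read as a process. At level $\alpha$, each atom that is
still undecided is made $F_\alpha$, made $T_\alpha$, or left for later. The
ordering $\sqsubseteq_\infty$ compares two processes at the first level where they
differ.

Robustness turns out to require two things. The options available at one level must
be closed under intersection, as in the classical case. In addition, after
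level~$0$ it must always be possible to make all undecided atoms true at once. The
example $\naf p\leftarrow q$ shows why: an added program can turn an upper bound on
an undecided atom into a disjunction at an earlier level.

A robust rule may therefore inspect earlier levels in any way and the current level
monotonically. It may then push one atom upwards, provided that this atom is not
already false. There are two ways of pushing: the rule can make the atom true, or
prevent it from becoming false. These give the two forms of Horn rules. An ordinary
program clause is the conjunction of one rule of each form.

\section{Infinite-Valued Theories}\label{sec:theories}

Let $\Omega$ be the first uncountable ordinal. The letters $\alpha,\beta,\gamma$
denote countable ordinals. Let $V$ be the chain displayed above, and put
$\ord(F_\alpha)=\ord(T_\alpha)=\alpha$ and $\ord(0)=\Omega$. The chain is complete.
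A supremum that is a true value is attained, and so is an infimum that is a false
value. All sets of atoms are countable.

\begin{definition}
\emph{Formulas} over a set $A$ of atoms are built using countable conjunctions,
countable disjunctions and the unary connectives $\neg$ and $\eps$. The empty
conjunction is $\true$ and the empty disjunction is $\false$. An
\emph{interpretation} is a function $I:A\to V$. It extends to formulas by reading
conjunction as infimum, disjunction as supremum, and
\[
\neg F_\alpha=T_\alpha,\quad \neg T_\alpha=F_\alpha,\quad
\eps F_\alpha=F_{\alpha+1},\quad \eps T_\alpha=T_{\alpha+1},\quad
\neg0=\eps0=0.
\]
We write $\naf\varphi$ for $\eps\neg\varphi$.
\end{definition}

\begin{definition}
A \emph{rule} is a pair of formulas, written $H\leftarrow B$. It is satisfied by
$I$ if $I(H)\geq I(B)$. A \emph{theory} is a set of rules over some $A$, and two
theories over $A$ are \emph{equivalent} if they have the same models. A theory is
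\emph{finitary} if all its formulas are finite. It is \emph{finite} if, in
addition, it has finitely many rules and $A$ is finite.

A \emph{literal} is an atom $q$ or a formula $\naf q$. An \emph{$\omega$-normal
program} is a countable set of rules whose heads are atoms and whose bodies are
countable conjunctions of literals. It is \emph{normal} if all bodies are finite.
\end{definition}

\begin{definition}
Let $\mathbf 3$ be the chain $\vf<\vu<\vt$, on which $\neg$ exchanges $\vf$ and
$\vt$. Define $\pi_\alpha(v)$ to be $\vt$ if $v\geq T_\alpha$, $\vf$ if
$v\leq F_\alpha$, and $\vu$ otherwise. The \emph{cut} of $I$ at level $\alpha$ is
$I[\alpha]=\pi_\alpha\circ I$. Two interpretations \emph{agree below} $\alpha$ if
they have the same cut at every $\beta<\alpha$.

We write $I\sqsubseteq_\alpha J$ if $I$ and $J$ agree below $\alpha$ and
$I[\alpha]\leq J[\alpha]$. We write $I\sqsubseteq_\infty J$ if $I=J$, or if
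$I[\alpha]\leq J[\alpha]$ at the first level $\alpha$ where their cuts differ.
\end{definition}

Here, and throughout, $\leq$ and $\bigwedge$ are pointwise on functions. The
relations $\sqsubseteq_\alpha$ and $\sqsubseteq_\infty$ are those of~\cite{RW05}.
The words \emph{minimum} and \emph{minimal}, applied to interpretations, refer to
$\sqsubseteq_\infty$.

\begin{definition}
Let $K\subseteq V^A$ and let $Q$ be a theory over $A'\supseteq A$. Then $K+Q$ is
the set of models of $Q$ whose restriction to $A$ belongs to $K$. We call $K$
\emph{robust} if, for every $\omega$-normal program $Q$, the set $K+Q$ is empty or
has a minimum. A theory is robust if its set of models is.
\end{definition}

\begin{definition}
A formula is \emph{admissible} if it is built by countable conjunctions and
disjunctions from atoms and from formulas $\eps\varphi$, with $\varphi$ arbitrary.
\end{definition}

Every formula built with conjunction, disjunction and $\naf$ is admissible. This
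includes the ground instances of the bodies in~\cite{Lud11}.

\begin{lemma}\label{lem:cuts}
\leavevmode
\begin{enumerate}
\item[(a)] The map $\pi_\alpha$ preserves $\neg$ and all infima and suprema.
Moreover, $\pi_\alpha(\eps v)$ is $\vt$ if $v>T_\alpha$, is $\vf$ if $v<F_\alpha$,
and is $\vu$ otherwise.
\item[(b)] If $v>w$, then $\pi_\beta(v)>\pi_\beta(w)$ for
$\beta=\min\{\ord(v),\ord(w)\}$.
\item[(c)] If $I$ and $J$ agree below $\alpha$, then for every $\varphi$ we have
$\pi_\beta I(\varphi)=\pi_\beta J(\varphi)$ for $\beta<\alpha$, and
$\pi_\alpha I(\eps\varphi)=\pi_\alpha J(\eps\varphi)$.
\item[(d)] If $I\sqsubseteq_\alpha J$ and $B$ is admissible, then
$\pi_\alpha I(B)\leq\pi_\alpha J(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions and the remark on attained bounds. In (b),
either $v=T_\beta$ or $w=F_\beta$, and the claim follows. By (a),
$\pi_\alpha(\eps v)$ is determined by the values $\pi_\beta(v)$ with
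$\beta<\alpha$. This gives (c) by induction on $\varphi$, and then (d) by induction
on $B$.
\end{proof}

We say that $H\leftarrow B$ \emph{holds in $I$ at level $\alpha$} if
$\pi_\alpha I(H)\geq\pi_\alpha I(B)$. By the lemma, this depends only on the cuts
of $I$ up to $\alpha$, and $I$ satisfies the rule exactly when it holds at every
level.

\section{Construction of the Minimum Model}\label{sec:min}

\begin{definition}
A \emph{Horn rule} is a rule of one of the forms
\begin{align}
p\vee\naf p\vee\neg C&\;\leftarrow\; B,\tag{R1}\\
p\vee\neg C&\;\leftarrow\;\eps p\wedge B,\tag{R2}
\end{align}
where $p$ is an atom and $B,C$ are admissible. In (R1) we also allow $p$ to be
$\false$. When $C$ is $\true$ we omit $\neg C$.
\end{definition}

\begin{lemma}\label{lem:meaning}
The rules (R1) and (R2) hold in $I$ at level $\alpha$ if and only if, respectively,
\begin{align*}
I(p)\geq F_\alpha,\ I(B)\geq T_\alpha,\ I(C)>F_\alpha
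&\quad\text{imply}\quad I(p)\geq T_\alpha,\\
I(p)\geq F_\alpha,\ I(B)>F_\alpha,\ I(C)\geq T_\alpha
&\quad\text{imply}\quad I(p)>F_\alpha.
\end{align*}
Moreover, $p\leftarrow B$ is equivalent to the two rules
$p\vee\naf p\leftarrow B$ and $p\leftarrow\eps p\wedge B$.
\end{lemma}

\begin{proof}
The head of (R1) is always at least $0$. So (R1) fails at level $\alpha$ exactly
when its body is at least $T_\alpha$ and its head is not. If the body of (R2) is at
least $T_\alpha$, so is $p$. So (R2) fails at level $\alpha$ exactly when its head
is at most $F_\alpha$ and its body is not. Lemma~\ref{lem:cuts}(a) now gives the
two implications.

Clearly $p\leftarrow B$ implies the two rules in the last statement. Conversely,
suppose that both hold in $I$ and that $I(B)>I(p)$. If $I(p)=F_\alpha$, the second
fails at level $\alpha$. If $I(p)\geq0$, then $I(B)=T_\alpha$ for some $\alpha$,
and the first fails at level $\alpha$.
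\end{proof}

Every formula-based program is therefore equivalent to a set of Horn rules. The
next example shows that Horn rules are strictly more expressive.

\begin{example}\label{ex:choice}
The Horn rule $p\vee\naf p\leftarrow q$ is not equivalent to any theory over
$\{p,q\}$ whose heads are atoms. Write $v\preceq w$ if
$\pi_\alpha(v)\in\{\vu,\pi_\alpha(w)\}$ for all $\alpha$. By
Lemma~\ref{lem:cuts}(a), every connective preserves $\preceq$. Let
\[
I=\{(p,0),(q,T_1)\},\qquad J=\{(p,F_0),(q,T_1)\}.
\]
Then $J$ satisfies the rule, $I$ does not, and $I(B)\preceq J(B)$ for every $B$.
If $I$ violates $p\leftarrow B$, then $I(B)>0$, and so $J(B)>0$. If $I$ violates
$q\leftarrow B$, then $I(B)=T_0$, and so $J(B)=T_0$. In both cases $J$ violates the
same rule.
\end{example}

We now state the closure conditions of Section~\ref{sec:approach}. Let $I\up\alpha$
be obtained from $I$ by replacing every value of order at least $\alpha$ with
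$T_\alpha$, and put $I\up\Omega=I$. Thus $I\up\alpha$ is the pointwise greatest
interpretation that agrees with $I$ below $\alpha$. The interpretation $I\up0$,
which is constantly $T_0$, is denoted by $\top$.

\begin{definition}
A set $K\subseteq V^A$ is a \emph{Horn class} if the following hold.
\begin{itemize}
\item[(H1)] If $X\subseteq K$ is nonempty and its members agree below $\alpha$,
then $(\bigwedge X)\up(\alpha+1)\in K$.
\item[(H2)] If $\lambda\leq\Omega$ is a limit ordinal and $I\up(\alpha+1)\in K$ for
all $\alpha<\lambda$, then $I\up\lambda\in K$.
\end{itemize}
\end{definition}

Taking $X=\{I\}$ in (H1) shows that $I\in K$ implies $I\up(\alpha+1)\in K$. Both
conditions are preserved by intersections of classes and by the addition of
unconstrained atoms.

\begin{lemma}\label{lem:hornclass}
The models of a set of Horn rules form a Horn class.
\end{lemma}

\begin{proof}
It suffices to consider one rule, in the form given by Lemma~\ref{lem:meaning}. Let
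$L$ be the interpretation in the conclusion of (H1) or (H2), and let $\delta$ be
$\alpha+1$ or $\lambda$ respectively.

At a level $\beta\geq\delta$, the premise $L(p)\geq F_\beta$ gives
$L(p)\geq T_\delta\geq T_\beta$, so the rule holds. Let $\beta<\delta$. In the case
of (H2), $L$ has the same cuts up to $\beta$ as the model $I\up(\beta+1)$. In the
case of (H1), we have $L\sqsubseteq_\beta I$ for every $I\in X$. If the premises
hold for $L$, then by Lemma~\ref{lem:cuts}(c,d) they hold for every $I\in X$. The
conclusion then holds for every $I\in X$, and it holds for $L$ because
$L[\beta]=\bigwedge_{I\in X}I[\beta]$.
\end{proof}

\begin{lemma}\label{lem:least}
Every nonempty Horn class $K$ has a minimum.
\end{lemma}

\begin{proof}
Define recursively
\[
X_\alpha=\{I\in K\mid I[\beta]=m_\beta\text{ for all }\beta<\alpha\},\qquad
m_\alpha=\bigwedge_{I\in X_\alpha}I[\alpha],
\]
and define $X_\Omega$ in the same way. We show that all these sets are nonempty.
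First, $X_0=K$. If $X_\alpha\neq\emptyset$, then
$M_\alpha=(\bigwedge X_\alpha)\up(\alpha+1)$ belongs to $X_{\alpha+1}$ by (H1).

Let $\lambda\leq\Omega$ be a limit. For $\alpha<\beta<\lambda$, the interpretations
$M_\alpha$ and $M_\beta$ agree below $\alpha+1$. Put $I(p)=M_\alpha(p)$ if this
value has order at most $\alpha$ for some $\alpha<\lambda$, and $I(p)=0$ otherwise.
Then $I\up(\alpha+1)=M_\alpha$ for all $\alpha<\lambda$, so
$I\up\lambda\in X_\lambda$ by (H2).

Take $M\in X_\Omega$. If $N\in K$ first differs from $M$ at level $\alpha$, then
$N\in X_\alpha$. Hence $M[\alpha]=m_\alpha\leq N[\alpha]$, that is,
$M\sqsubseteq_\infty N$.
\end{proof}

\begin{theorem}\label{thm:min}
Every satisfiable set of Horn rules has a minimum model. More generally, if $K$ is
a Horn class and $\Delta$ is a set of Horn rules, then $K+\Delta$ is empty or has a
minimum. In particular, every Horn class is robust.
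\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hornclass}, $K+\Delta$ is an intersection of Horn classes, so
Lemma~\ref{lem:least} applies. The first statement is the case $K=V^A$. The last
follows because an $\omega$-normal program is equivalent to a set of Horn rules.
\end{proof}

A normal program always has the model $\top$, so the minimum model theorem
of~\cite{RW05} is a special case.

\begin{example}
The theory $\{p\vee\naf p\leftarrow\naf r,\ p\leftarrow\naf p\}$ has the minimum
model $\{(r,F_0),(p,T_1)\}$. The first rule alone gives $p$ the value $F_0$, and
the second alone gives it the value $0$.
\end{example}

\section{The Converse}\label{sec:converse}

For each instance of (H1) or (H2) we construct a program $Q$ such that a minimum of
$K+Q$ must restrict to the required interpretation. The next lemma locates that
minimum.

\begin{lemma}\label{lem:squeeze}
Let $Q$ be an $\omega$-normal program in which the relation ``$q$ occurs unnegated
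in the body of a rule for $p$'' is well-founded. Suppose that
\[
M(p)=\sup\{M(B)\mid(p\leftarrow B)\in Q\}\qquad\text{for every atom }p.
\]
Let $N$ be a model of $Q$, and let $N\sqsubseteq_\infty J$, where $J$ agrees with
$M$ below $\alpha$. Then $N$ agrees with $M$ below $\alpha$, and
$M[\alpha]\leq N[\alpha]\leq J[\alpha]$.
\end{lemma}

\begin{proof}
Let $\beta\leq\alpha$, and suppose that $N$ agrees with $M$, and hence with $J$,
below $\beta$. Then $N[\beta]\leq J[\beta]$. We prove
$M[\beta](p)\leq N[\beta](p)$ by induction along the well-founded relation. For a
rule $p\leftarrow B$, apply the induction hypothesis to the unnegated literals and
Lemma~\ref{lem:cuts}(c) to the negated ones. This gives
$\pi_\beta M(B)\leq\pi_\beta N(B)\leq N[\beta](p)$, and we take the supremum over
all rules for $p$. Thus $M[\beta]\leq N[\beta]\leq J[\beta]$. If $\beta<\alpha$,
the outer terms are equal. The lemma follows by induction on $\beta$.
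\end{proof}

To name truth values we use new atoms $c_v$, one for each $v$ of order at most
$\gamma$. Let $C_\gamma$ consist of the following rules over these atoms, where
$\mu$ is a limit ordinal:
\begin{gather*}
c_{T_0}\leftarrow\true,\qquad
c_{T_{\beta+1}}\leftarrow\naf c_{F_\beta},\qquad
c_{F_{\beta+1}}\leftarrow\naf c_{T_\beta},\\
c_{F_\mu}\leftarrow c_{F_\beta}\quad(\beta<\mu),\qquad
c_{T_\mu}\leftarrow\bigwedge_{\beta<\mu}c_{T_\beta}.
\end{gather*}
The \emph{standard} assignment $c_v\mapsto v$ satisfies the equation of
Lemma~\ref{lem:squeeze}.

\begin{lemma}\label{lem:necessary}
Every robust $K\subseteq V^A$ is a Horn class. To obtain (H1) for finite $\alpha$,
it suffices to assume the robustness condition for normal programs, or for finite
normal programs if $A$ is finite.
\end{lemma}

\begin{proof}
\emph{Condition (H1).} Let $X$ and $\alpha$ be as in (H1), and put
$L=(\bigwedge X)\up(\alpha+1)$. Take new atoms $a,b$. Let $Q$ consist of $C_\alpha$
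and the rules
\[
\begin{array}{ll}
a\leftarrow c_{F_\alpha},\quad b\leftarrow c_{F_\alpha},&\\
p\leftarrow c_{L(p)}&\text{for $p\in A$ with }\ord(L(p))\leq\alpha,\\
p\leftarrow\naf a\wedge\naf b&\text{for $p\in A$ with }L(p)=T_{\alpha+1}.
\end{array}
\]
Let $M$ extend $L$ by the standard assignment and by $M(a)=M(b)=F_\alpha$. Then
$Q$ and $M$ satisfy the hypotheses of Lemma~\ref{lem:squeeze}.

Extend each $I\in X$ by the standard assignment and by either of the two choices
$(T_\alpha,F_\alpha)$ and $(F_\alpha,T_\alpha)$ for $(a,b)$. Every interpretation
$J$ obtained in this way belongs to $K+Q$. Indeed, if $L(p)$ has order at most
$\alpha$, then $I(p)\geq L(p)$. Otherwise
$I(p)\geq F_{\alpha+1}=J(\naf a\wedge\naf b)$.

Hence $K+Q$ has a minimum $N$. All the interpretations $J$ agree with $M$ below
$\alpha$, and the infimum of their cuts at $\alpha$ is $M[\alpha]$. By
Lemma~\ref{lem:squeeze}, $N$ agrees with $M$ below $\alpha+1$. In particular
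$N(a)=N(b)=F_\alpha$. If $L(p)=T_{\alpha+1}$, the rule for $p$ now gives
$N(p)\geq T_{\alpha+1}$. Since $N(p)$ has order greater than $\alpha$, equality
holds. So $N$ restricts to $L$, and $L\in K$. The program $Q$ is normal if $\alpha$
is finite, and it is finite if $A$ is finite as well.

\emph{Condition (H2).} Let $I$ and $\lambda$ be as in (H2), and put
$L=I\up\lambda$. Since $A$ is countable, some countable $\gamma$ bounds the orders
of the nonzero values of $L$. Let $Q$ consist of $C_\gamma$, the rules
$p\leftarrow c_{L(p)}$ for $L(p)\neq0$, and the rules $p\leftarrow\naf p$ for
$L(p)=0$. Let $M$ extend $L$ by the standard assignment. Again
Lemma~\ref{lem:squeeze} applies.

For $\alpha<\lambda$ we have $I\up(\alpha+1)\geq L$. Hence the standard extension
of $I\up(\alpha+1)$ belongs to $K+Q$, and it agrees with $M$ below $\alpha+1$. So
$K+Q$ has a minimum $N$, which agrees with $M$ below $\lambda$. If
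$\lambda=\Omega$, then $N=M$. If $\lambda<\Omega$, it remains to consider the atoms
with $L(p)=T_\lambda$. For these,
\[
N(p)\geq N(c_{T_\lambda})\geq\inf_{\beta<\lambda}N(c_{T_\beta})=T_\lambda,
\]
while $N(p)$ has order at least $\lambda$. So in both cases $N$ restricts to $L$,
and $L\in K$.
\end{proof}

As in~\cite{RW05}, an operator $\Phi:V^A\to V^A$ is \emph{$\alpha$-monotonic} if it
preserves $\sqsubseteq_\alpha$.

\begin{theorem}\label{thm:main}
Let $A$ be countable and $K\subseteq V^A$. The following are equivalent.
\begin{enumerate}
\item $K$ is robust.
\item $K$ is a Horn class.
\item $K\cup\{\top\}=\{I\mid\Phi(I)\leq I\}$ for an operator $\Phi$ that is
$\alpha$-monotonic for every $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:min} and Lemma~\ref{lem:necessary} show that (1) and (2) are
equivalent. The interpretation $\top$ is neutral for $\bigwedge$, and it is the
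only one whose cut at level $0$ is constantly $\vt$. Hence adding or removing it
does not affect (H1) and (H2), and we may assume $\top\in K$.

\emph{(3) implies (2).} Let $L=(\bigwedge X)\up(\alpha+1)$ be as in (H1). For
$\beta\leq\alpha$ and $I\in X$ we have $L\sqsubseteq_\beta I$, so
$\Phi(L)[\beta]\leq\Phi(I)[\beta]\leq I[\beta]$. Thus
$\Phi(L)[\beta]\leq L[\beta]$ for $\beta\leq\alpha$. Every value of $L$ has order
at most $\alpha$ or equals $T_{\alpha+1}$, so Lemma~\ref{lem:cuts}(b) gives
$\Phi(L)\leq L$. The same argument proves (H2): for each $\beta<\lambda$, compare
$I\up\lambda$ with $I\up(\beta+1)$.

\emph{(2) implies (3).} For $I\in K$ put $\Phi(I)=I$ and $\rho(I)=\Omega$. For
$I\notin K$, condition (H2) gives a least $\alpha=\rho(I)$ with
$I\up(\alpha+1)\notin K$. Then $I\up\alpha\in K$: use $\top\in K$, the minimality of
$\alpha$, or (H2), according as $\alpha$ is zero, a successor or a limit. So the set
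in
\[
\Phi(I)=\Bigl(\bigwedge\{N\in K\mid I\sqsubseteq_\alpha N\}\Bigr)\up(\alpha+1)
\]
is nonempty, and $\Phi(I)\in K$ by (H1). We have $I\sqsubseteq_\alpha\Phi(I)$. The
two cuts at $\alpha$ differ, because $\Phi(I)\neq I\up(\alpha+1)$. Hence
$\Phi(I)\not\leq I$.

It remains to check monotonicity. Let $I\sqsubseteq_\beta J$. If $\rho(I)$ or
$\rho(J)$ is less than $\beta$, then $\rho(I)=\rho(J)$ and $\Phi(I)=\Phi(J)$.
Otherwise $\Phi(I)$ agrees with $I$ below $\beta$, and
\[
\Phi(I)[\beta]=\bigwedge\{N[\beta]\mid N\in K,\ I\sqsubseteq_\beta N\}.
\]
This is the definition if $\rho(I)=\beta$, and both sides equal $I[\beta]$ if
$\rho(I)>\beta$. The same holds for $J$, whose infimum ranges over a subset. Hence
$\Phi(I)\sqsubseteq_\beta\Phi(J)$.
\end{proof}

Once an operator as in (3) is available, the existence of a minimum also follows
from~\cite{ER15}. The theorem shows that such an operator exists for every robust
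class, even when the syntax of a theory suggests none.

\section{A Normal Form Theorem}\label{sec:nf}

A Horn class may constrain a level in a way that depends on all earlier levels. For
a finitary theory less information is needed, and rules can test this information.

Fix a finitary theory $\Gamma$ over $A$, with set of models $K$. Let $E$ be the set
of formulas $\eps^jq$ with $q\in A\cup\{\true\}$ and $1\leq j<\omega$. If $\Gamma$
is finite, we keep only those with $j\leq d$, where $d\geq1$ bounds the nesting of
$\eps$ in $\Gamma$. The \emph{past} of $I$ at level $\alpha$ is the function
$e\mapsto\pi_\alpha I(e)$ from $E$ to $\mathbf3$. It depends only on the cuts of $I$
below $\alpha$.

The connective $\eps$ commutes with $\neg$ and with binary $\wedge$ and $\vee$.
Hence each formula of $\Gamma$ can be rewritten as a finite combination, by
$\neg,\wedge,\vee$, of atoms, $\true$ and members of $E$. Consequently, whether
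$\Gamma$ holds at a level depends only on the cut and the past at that level. For
$w:E\to\mathbf3$ put
\[
\Next(w)=\{I[\alpha]\mid I\in K\text{ and $I$ has past $w$ at level $\alpha$}\}.
\]

\begin{lemma}\label{lem:splice}
Suppose that $K$ is a Horn class and that $I\in K$ has past $w$ at level $\alpha$.
Then
\[
\Next(w)=\{J[\alpha]\mid J\in K\text{ agrees with $I$ below }\alpha\}.
\]
In particular, $\Next(w)$ is closed under nonempty infima.
\end{lemma}

\begin{proof}
The right side is included in the left. For the other inclusion let
$x=I'[\alpha']$, where $I'\in K$ has past $w$ at level $\alpha'$. By (H1) we may
assume $I'=I'\up(\alpha'+1)$. Put $J(q)=I(q)$ if this value has order less than
$\alpha$. Otherwise let $J(q)$ be $F_\alpha$, $T_{\alpha+1}$ or $T_\alpha$,
according as $x(q)$ is $\vf$, $\vu$ or $\vt$. In the first case
$x(q)=w(\eps q)=I[\alpha](q)$. Thus $J[\alpha]=x$, and $J$ agrees with $I$ below
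$\alpha$.

We check that $\Gamma$ holds in $J$ at every level. Below $\alpha$ it holds because
it holds in $I$. For finite $k$, the cut and the past of $J$ at $\alpha+k$ equal
those of $I'$ at $\alpha'+k$. This follows by induction on $k$ from
$\pi_{\beta+1}(\eps v)=\pi_\beta(v)$. From level $\alpha+\omega$ on, the cut and
the past of $J$ record only which values are true and which are false. They
therefore equal those of $I'$ at $\alpha'+\omega$. Hence $J\in K$. The last
statement follows from (H1).
\end{proof}

\begin{theorem}\label{thm:nf}
A finitary theory is robust if and only if it is equivalent to a set of Horn rules
over the same atoms.
\end{theorem}

\begin{proof}
Sets of Horn rules are robust by Lemma~\ref{lem:hornclass} and
Theorem~\ref{thm:min}. Conversely, let $\Gamma$ be robust, so that $K$ is a Horn
class. For each $w:E\to\mathbf3$ and $y:A\to\mathbf3$ define
\[
D_1=\bigwedge_{y(q)=\vt}q\;\wedge\bigwedge_{w(e)=\vt}e\;\wedge
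    \bigwedge_{w(e)=\vf}\neg e,
\qquad
D_2=\bigwedge_{y(q)=\vu}q\;\wedge\bigwedge_{w(e)=\vu}(e\wedge\neg e).
\]
These formulas are admissible once $\neg\eps\varphi$ is written as
$\eps\neg\varphi$. The conditions $I(D_1)\geq T_\alpha$ and $I(D_2)>F_\alpha$
together say exactly that
\begin{equation}
\text{$I$ has past $w$ at level $\alpha$, and }I[\alpha]\geq y.\tag{$*$}
\end{equation}

Let $Y=\{x\in\Next(w)\mid x\geq y\}$. If $Y$ is nonempty, it has a least element
$z$ by Lemma~\ref{lem:splice}. In that case we take the Horn rules
\[
\begin{array}{ll}
p\vee\naf p\vee\neg D_2\leftarrow D_1&\text{for }z(p)=\vt,\\
p\vee\neg D_1\leftarrow\eps p\wedge D_2&\text{for }z(p)=\vu.
\end{array}
\]
If $z(p)\neq\vf$ then $w(\eps p)\neq\vf$, so $(*)$ implies $I(p)\geq F_\alpha$. By
Lemma~\ref{lem:meaning}, these rules therefore say that, at every level $\alpha$,
$(*)$ implies $I[\alpha]\geq z$. If $Y$ is empty, we take the Horn rule
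\[
\false\vee\naf\false\vee\neg D_2\leftarrow D_1,
\]
which says that $(*)$ fails for $\alpha=0$. Let $\Delta$ collect these rules for
all $w$ and $y$.

If $I\in K$ satisfies $(*)$, then $I[\alpha]\in Y$. Hence every member of $K$ is a
model of $\Delta$.

Now let $I$ be a model of $\Delta$. We prove by induction on $\alpha$ that
$I\up(\alpha+1)\in K$. Then $I\in K$ by (H2). Let $w$ be the past of $I$ at
$\alpha$, and let $y=I[\alpha]$. If $\alpha=0$, the last kind of rule shows that
$Y$ is nonempty, and then so is $K$. If $\alpha>0$, then $I\up\alpha\in K$ by the
induction hypothesis and (H2), and its cut at $\alpha$ belongs to $Y$. In both
cases $Y$ is nonempty and some member of $K$ agrees with $I$ below $\alpha$. The
rules for $w$ and $y$ give $y\geq z$, so $y=z\in\Next(w)$. By
Lemma~\ref{lem:splice}, some $J\in K$ agrees with $I$ below $\alpha+1$. Hence
$I\up(\alpha+1)=J\up(\alpha+1)\in K$.
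\end{proof}

\begin{theorem}\label{thm:finite}
For a finite theory $\Gamma$ the following are equivalent.
\begin{enumerate}
\item For every finite normal program $Q$, the theory $\Gamma\cup Q$ has a minimum
model or no model.
\item $\Gamma$ is robust.
\item $\Gamma$ is equivalent to a finite theory consisting of Horn rules.
\end{enumerate}
\end{theorem}

\begin{proof}
When $A$ and $E$ are finite, so is the theory $\Delta$ constructed above. Thus (2)
and (3) are equivalent, and (2) clearly implies (1). Assume (1). By
Lemma~\ref{lem:necessary}, (H1) holds for finite $\alpha$. We reduce the other
instances of (H1) and (H2) to this case.

Let $O$ be a finite set of countable ordinals containing $0$. Define
$h:O\to\omega$ as follows. Put $h(0)=0$. For consecutive $\beta<\gamma$ in $O$, let
$h(\gamma)-h(\beta)$ be $k$ if $\gamma=\beta+k$ with $k\leq d$, and $d+1$
otherwise. For $\beta,\gamma\in O$ and $i,j\leq d$, the ordinals $\beta+i$ and
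$\gamma+j$ compare as $h(\beta)+i$ and $h(\gamma)+j$ do. Suppose that the orders of
the nonzero values of $I$ lie in $O$, and let $hI$ result from applying $h$ to
them. Satisfaction of $\Gamma$ depends only on such comparisons and on which values
are false, zero or true. So $I\in K$ if and only if $hI\in K$.

In (H1) we may assume that $X$ is finite, since there are finitely many cuts. Let
$O$ contain $0$, $\alpha$, $\alpha+1$ and the countable orders occurring in $X$.
Then $h$ maps $(\bigwedge X)\up(\alpha+1)$ to $(\bigwedge hX)\up(h(\alpha)+1)$,
which belongs to $K$. This proves (H1).

For $\lambda=\Omega$, condition (H2) holds because satisfaction is checked level by
level. For $\lambda<\Omega$, let $\gamma$ be the largest order below $\lambda$ of a
value of $I$, or $0$ if there is none. Put $\beta=\gamma+d+1$. Then
$I\up\beta\in K$ by the premise of (H2). The interpretations $I\up\beta$ and
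$I\up\lambda$ have the same image when each is compressed using its own set of
orders together with $0$. Hence $I\up\lambda\in K$.
\end{proof}

\section{Disjunctive and First-Order Programs}\label{sec:flat}

We now show that ordinary atomic heads suffice when negation is applied only to
atoms in rule bodies.

\begin{definition}
A rule is \emph{flat} if its head is built from atoms by nonempty conjunctions and
disjunctions, and its body is built from literals by conjunctions and disjunctions.
A \emph{disjunctive program} is a set of finite rules
$p_1\vee\cdots\vee p_k\leftarrow l_1\wedge\cdots\wedge l_n$, where $k\geq1$, the
$p_i$ are atoms and the $l_i$ are literals.
\end{definition}

Fix a set $\Gamma$ of flat rules over $A$. For $x,y\subseteq A$, a flat rule is
\emph{true at} $(x,y)$ if it is classically true when an unnegated atom $q$ is read
as $q\in x$ and $\naf q$ is read as $q\notin y$. Write $S(x,y)$ if all rules of
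$\Gamma$ are true at $(x,y)$. This is satisfaction of the Gelfond--Lifschitz
reduct~\cite{GL88}. The relation $S(A,y)$ always holds, and $S(x,y)$ is preserved
when $y$ is enlarged.

The two \emph{windows} of $I$ at level $\alpha$ are the pairs of sets of atoms
\[
(\{I\geq T_\alpha\},\{I\geq F_\alpha\})\qquad\text{and}\qquad
(\{I>F_\alpha\},\{I>T_\alpha\}).
\]
The two components of a window are comparable under inclusion. By
Lemma~\ref{lem:cuts}(a), a flat rule holds at level $\alpha$ exactly when it is true
at both windows.

Call $x$ \emph{closed} if $S(x,A)$ holds. Note that $S(x,y)$ implies that $x$ is
closed. Call $y$ \emph{layered} if it is the union of a nondecreasing sequence of
closed sets of length $0$, $1$ or $\omega$.

\begin{lemma}\label{lem:meets}
Suppose that the models of $\Gamma$ satisfy (H1) for $\alpha\in\{0,1,2,\omega\}$.
Then each of the following families is closed under nonempty intersections:
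\begin{enumerate}
\item[(i)] the closed sets;
\item[(ii)] the sets $x\supseteq y$ with $S(x,y)$, for a fixed layered $y$;
\item[(iii)] the sets $x$ with $X\subseteq x\subseteq Y$ and $S(x,Y)$, for fixed
$X\subseteq Y$ such that $X$ is closed and $S(Y,X)$ holds.
\end{enumerate}
If all bodies are finite, the case $\alpha=\omega$ is not needed.
\end{lemma}

\begin{proof}
An interpretation with $I=I\up(\alpha+1)$ is a model as soon as $S$ holds at its
windows up to level $\alpha$. Indeed, each later window has first component
$\{I>F_\alpha\}$ and second component containing $\{I>T_\alpha\}$. For each family
we give models $I_x$ that agree below some $\alpha$ and have the relevant pair as a
window at level $\alpha$. Condition (H1) then yields a model with the corresponding
window for the intersection.

(i) Let $I_x$ be $T_0$ on $x$ and $T_1$ elsewhere, and take $\alpha=0$. The windows
at level $0$ are $(x,A)$ and $(A,\emptyset)$.

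(ii) Let $y=\bigcup_{n<\alpha}y_n$, with $\alpha\in\{0,1,\omega\}$ and with the
$y_n$ closed and nondecreasing. Let $I_x$ be $T_n$ on the atoms that first appear in
$y_n$, $T_\alpha$ on $x\setminus y$, and $F_\alpha$ outside $x$. At a level
$n<\alpha$, one window is $(y_n,A)$ and the other has first component $A$. At level
$\alpha$ the windows are $(x,A)$ and $(x,y)$.

(iii) Let $I_x$ be $T_0$ on $X$, $T_2$ on $x\setminus X$, $T_3$ on $Y\setminus x$,
and $F_1$ outside $Y$. Take $\alpha=2$. The windows are $(X,A),(A,\emptyset)$ at
level $0$, then $(X,A),(Y,X)$ at level $1$, and $(x,Y),(Y,X)$ at level $2$.

If all bodies are finite, the union of a nondecreasing $\omega$-sequence of closed
sets is closed. Sequences of length $0$ and $1$ then suffice in (ii).
\end{proof}

Let $W$ be the set of pairs $(x,y)$ such that $S(x,y)$ holds and $x,y$ are
comparable. It contains every window of every model. Put
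\[
\cl(X,Y)=\bigcap\{x\mid(x,y)\in W,\ X\subseteq x,\ y\subseteq Y\}.
\]
Call $(X,Y)$ \emph{bad} if $S(X,Y)$ fails and one of the following holds:
\begin{itemize}
\item[(a)] $X$ is not closed;
\item[(b)] $Y\subseteq X$ and $Y$ is layered;
\item[(c)] $X\subseteq Y$ and $S(Y,X)$ holds.
\end{itemize}

\begin{lemma}\label{lem:bad}
Under the hypotheses of Lemma~\ref{lem:meets}, every interpretation that is not a
model has a bad window, and $\cl(X,Y)\not\subseteq X$ for every bad pair $(X,Y)$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the first level at which $\Gamma$ fails in $I$. The set
$s=\{I>T_\alpha\}$ is the union of the closed sets $\{I\geq T_\beta\}$ for
$\beta<\alpha$, so it is layered. If $S$ fails at the second window, that window is
bad by (b). Suppose that $S$ fails at the first window $(X,Y)$ and that (a) does not
apply. Then $Y\neq A$, so $\alpha>0$ and $Y=\bigcap_{\beta<\alpha}\{I>F_\beta\}$.
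Each set $x$ in this intersection contains $s$ and satisfies $S(x,s)$. By (ii) we
get $S(Y,s)$. Since $s\subseteq X\subseteq Y$, case (c) applies.

Now let $(X,Y)$ be bad. Every $x$ in the definition of $\cl(X,Y)$ contains $X$, is
closed, and satisfies $S(x,Y)$. In case (a), $\cl(X,Y)$ is closed by (i). In case
(b), $S(\cl(X,Y),Y)$ holds by (ii). In both cases $\cl(X,Y)$ properly contains $X$.

In case (c) we may assume that $X$ is closed. The family in (iii) contains $Y$, so
it has a least member $z$. As $S(X,Y)$ fails, $z$ properly contains $X$. We show
that $z\subseteq x$ for every pair $(x,y)$ in the definition of $\cl(X,Y)$. If
$x\subseteq y$, then $x$ belongs to the family in (iii). If $y\subseteq x$, let $s$
be the least closed set containing $X\cup y$, which exists by (i). Both $x$ and $Y$
are closed and contain $X\cup y$, so both contain $s$. Moreover, $S(x,s)$ and
$S(Y,s)$ hold. By (ii) we get $S(x\cap Y,s)$, and hence $S(x\cap Y,Y)$. Therefore
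$z\subseteq x\cap Y$.
\end{proof}

\begin{theorem}\label{thm:disj}
For a disjunctive program $\Gamma$ over countably many atoms, the following are
equivalent.
\begin{enumerate}
\item $\Gamma\cup Q$ has a minimum model for every normal program $Q$.
\item $\Gamma$ is robust.
\item $\Gamma$ is equivalent to a normal program over the same atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:min}, (3) implies (2). Since $\top$ is always a model of
$\Gamma\cup Q$, (2) implies (1). Assume (1). By Lemma~\ref{lem:necessary}, (H1)
holds for finite $\alpha$, so Lemma~\ref{lem:bad} applies. Let $P$ be the countable
set of all normal rules satisfied by every model of $\Gamma$.

Suppose that $I$ is not a model of $\Gamma$. Take a bad window $(X,Y)$ of $I$ and an
atom $p\in\cl(X,Y)\setminus X$. No $(x,y)\in W$ satisfies all the conditions
\[
p\notin x,\qquad q\in x\ \ (q\in X),\qquad r\notin y\ \ (r\in A\setminus Y).
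\]
The rules of $\Gamma$ are finite, so $W$ is a compact subset of $2^A\times2^A$.
Hence finitely many of the conditions are already unsatisfiable in $W$, say those
for $p,q_1,\ldots,q_m,r_1,\ldots,r_n$. The rule
\[
p\leftarrow q_1\wedge\cdots\wedge q_m\wedge\naf r_1\wedge\cdots\wedge\naf r_n
\]
is then true at every pair in $W$, so it belongs to $P$. It is false at $(X,Y)$.
Hence $I$ is not a model of $P$, and $P$ is equivalent to $\Gamma$.
\end{proof}

We turn to first-order rules over a finite signature. In a \emph{flat first-order
rule}, the head is built by $\wedge,\vee,\forall,\exists$ from atoms $R(\bar t)$.
The body is built by the same operations from literals $R(\bar t)$ and
$\naf R(\bar t)$, from $\true$ and $\false$, and from $s=t$ and $s\neq t$. The last
two take the values $T_0$ and $F_0$. A \emph{pre-interpretation} $D$ is a nonempty
domain together with an interpretation of the function symbols. For countable $D$,
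a set $\Gamma$ of such rules has a grounding $\Gamma_D$: free variables are
instantiated in all ways, and quantifiers become conjunctions and disjunctions.

We use two results of classical model theory.
\begin{itemize}
\item \emph{Lyndon interpolation}~\cite{Lyn59}. If $\theta\models\psi$, there is a
$\varphi$ with $\theta\models\varphi\models\psi$ such that every predicate symbol
other than equality that occurs positively (negatively) in $\varphi$ does so in
both $\theta$ and $\psi$.
\item \emph{Resplendency}~\cite{BS76}. Every consistent theory in a finite
signature has a countable, possibly finite, recursively saturated model. Let
$\mathfrak A$ be such a structure or a reduct of one, and let $\bar d$ be a tuple of
its elements. A sentence with parameters $\bar d$ and new predicate symbols that is
consistent with $\mathrm{Th}(\mathfrak A,\bar d)$ holds in an expansion of
$\mathfrak A$.
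\end{itemize}

\begin{theorem}\label{thm:fo}
Let $\Gamma$ be a finite set of flat first-order rules. Then $\Gamma_D$ is robust
for every countable pre-interpretation $D$ if and only if there is a finite set $P$
of flat first-order rules with atomic heads such that $\Gamma_D$ and $P_D$ are
equivalent for every countable $D$.
\end{theorem}

\begin{proof}
If $P$ exists, robustness follows from Lemmas~\ref{lem:meaning}
and~\ref{lem:hornclass} and Theorem~\ref{thm:min}. Conversely, suppose that every
$\Gamma_D$ is robust, so that Lemma~\ref{lem:bad} applies to it.

Represent each of the sets of ground atoms $x,y,X,Y$ by its own copy
$x_R,y_R,X_R,Y_R$ of the predicate symbols $R$. Then $S(x,y)$ and $(x,y)\in W$ are
expressed by classical first-order sentences that do not depend on $D$. Over a
countable domain, $Y$ is layered exactly when it is empty or is the union of a
chain of closed sets indexed by the elements of the domain. So there is a sentence
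$\mathit{Bad}$, with extra predicate symbols for such a chain, such that a pair
$(X,Y)$ over a countable $D$ is bad exactly when some expansion satisfies
$\mathit{Bad}$.

Let $\mathcal L$ consist of the function symbols and the symbols $X_R,Y_R$. Let
$\psi_R(\bar z)$ be the formula
\[
\bigl((x,y)\in W\wedge X\subseteq x\wedge y\subseteq Y\bigr)\rightarrow x_R(\bar z).
\]
The symbols $X_{R'}$ occur in it only positively and the symbols $Y_{R'}$ only
negatively. Let $\Sigma_R$ be the set of $\mathcal L$-formulas $\varphi(\bar z)$ in
negation normal form that have these polarities and logically imply
$\psi_R(\bar z)$.

Each $\varphi\in\Sigma_R$ gives a flat rule $R(\bar z)\leftarrow\varphi^*$, by
replacing $X_{R'}(\bar t)$ with $R'(\bar t)$ and the negation of $Y_{R'}(\bar t)$
with $\naf R'(\bar t)$. This rule is true at $(X,Y)$ exactly when the sentence
\[
\sigma_{R,\varphi}=\forall\bar z\,(\varphi(\bar z)\rightarrow X_R(\bar z))
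\]
holds. Taking $X=x$ and $Y=y$ in $\psi_R$ shows that the rule is true at every pair
in $W$. So every model of every $\Gamma_D$ satisfies it.

We claim that $\mathit{Bad}$ is inconsistent with the set of all
$\sigma_{R,\varphi}$. Otherwise take a countable recursively saturated model of
these sentences, and let $\mathfrak A$ be its $\mathcal L$-reduct. The pair $(X,Y)$
of $\mathfrak A$ is bad, so there is a ground atom
$R(\bar d)\in\cl(X,Y)\setminus X$. By the definition of $\cl$, every expansion of
$\mathfrak A$ satisfies $\psi_R(\bar d)$. By resplendency and compactness, there is
an $\mathcal L$-formula $\theta$ with $\mathfrak A\models\theta(\bar d)$ and
$\theta(\bar z)\models\psi_R(\bar z)$. A Lyndon interpolant $\varphi$, put in
negation normal form, belongs to $\Sigma_R$ and holds at $\bar d$. This contradicts
$\sigma_{R,\varphi}$ and proves the claim.

By compactness, finitely many of the $\sigma_{R,\varphi}$ are inconsistent with
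$\mathit{Bad}$. Let $P$ consist of the corresponding rules. Every model of
$\Gamma_D$ satisfies $P_D$. Every other interpretation has a bad window, and some
rule of $P_D$ is false at that window.
\end{proof}

\section{A Minimal Model Theorem}\label{sec:minimal}

A finitary theory that is not robust may have several minimal models. We show that,
if it is satisfiable, it has at least one. This extends the existence theorem
of~\cite{CPRW07} from disjunctive programs to arbitrary finite heads and bodies.

\begin{theorem}\label{thm:minimal}
If $N$ is a model of a finitary theory $\Gamma$, then $\Gamma$ has a minimal model
$M\sqsubseteq_\infty N$.
\end{theorem}

\begin{proof}
For a limit $\lambda\leq\Omega$, call an interpretation \emph{$\lambda$-bounded} if
its nonzero values have order less than $\lambda$. The same is then true of the
values of finite formulas. By Lemma~\ref{lem:cuts}(b), a $\lambda$-bounded
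interpretation is a model as soon as $\Gamma$ holds in it at all levels below
$\lambda$.

We choose cuts $m_\alpha$ recursively, keeping nonempty the set $X_\alpha$ of models
that have the cut $m_\beta$ at every $\beta<\alpha$. Suppose that $X_\alpha$ is
nonempty. We claim that $Z=\{I[\alpha]\mid I\in X_\alpha\}$ is compact in the
product topology of $\mathbf3^A$.

Put $\lambda=\alpha+\omega$. Regard
$U=\{F_\beta,T_\beta\mid\alpha\leq\beta<\lambda\}\cup\{0\}$ as the one-point
compactification of a discrete set, with $0$ as the added point. The
$\lambda$-bounded interpretations with the cuts $m_\beta$, $\beta<\alpha$, form a
product of singletons and copies of $U$, which is compact. Each $\pi_\beta$ with
$\beta<\lambda$ is continuous on $U$. On this product, whether a given rule holds at
a given level below $\lambda$ depends on finitely many cuts of finitely many atoms.
So the models in the product form a compact set. Every $I\in X_\alpha$ yields such
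a model, with the same cut at $\alpha$, when its values of order at least $\lambda$
are replaced by $0$. Hence $Z$ is a continuous image of a compact set, as claimed.

It follows that $Z$ contains the infimum of each of its nonempty chains. By Zorn's
lemma, every member of $Z$ lies above a minimal one. Choose $m_\alpha$ minimal in
$Z$, with $m_\alpha\leq N[\alpha]$ if $N\in X_\alpha$. Then $X_{\alpha+1}$ is
nonempty. At a limit $\mu\leq\Omega$, the $\mu$-bounded interpretation with the cuts
$m_\beta$, $\beta<\mu$, satisfies $\Gamma$ at all levels below $\mu$. So it belongs
to $X_\mu$.

Take $M\in X_\Omega$. A model that first differs from $M$ at level $\alpha$ belongs
to $X_\alpha$, so its cut there is not strictly below $m_\alpha$. Thus $M$ is
minimal. If $N$ first differs from $M$ at level $\alpha$, then
$m_\alpha\leq N[\alpha]$ by construction. Thus $M\sqsubseteq_\infty N$.
\end{proof}

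The restriction to finite rules cannot simply be dropped. As in classical logic,
the rules $\bigvee_np_n\leftarrow\true$ and $p_{n+1}\leftarrow p_n$, $n<\omega$,
have models but no minimal one.

\section{Discussion}\label{sec:discussion}

In classical logic, closure of the models under intersection accounts for Horn
clauses. With negation-as-failure, intersection is taken one level at a time, and a
new requirement appears: a theory may not use one level to bound a later level from
above. Theorem~\ref{thm:main} shows that these requirements, with their limit form,
are exactly what robustness demands. Therefore a language that keeps the truth
values and the ordering of~\cite{RW05}, contains the $\omega$-normal programs, is
closed under union, and gives each satisfiable theory a minimum model can define
only Horn classes.

Three restrictions remain. First, the general converse uses added programs with
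countable bodies. We have shown that finite bodies suffice for finite theories and
for disjunctive programs. Second, the normal form of Theorem~\ref{thm:nf} may use
$\neg$ and $\eps$ separately, even when the given theory uses only $\naf$. Third,
the finite first-order normal form is proved only for flat rules, and it assumes
robustness over all countable pre-interpretations. We leave open whether it has an
analogue for nested negation or for negation in heads.

\end{document}
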